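# Quantum State Distinguishing Does Not Imply Learning, Relative to an Oracle

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learner for a class of quantum states can be used to distinguish that class from Haar random. Chia, Liang and Song showed that a distinguisher is all one needs to obtain circuit lower bounds, and raised the possibility of distinguishers existing where learners do not. For general Boolean circuits this cannot happen, by a black-box reduction of Carmosino, Impagliazzo, Kabanets and Kolokolova. We show that no such reduction exists for states.

We construct a unitary oracle relative to which *every* pure state with a polynomial-size circuit can be distinguished from Haar random in polynomial time. Yet learning some $n$-qubit states with $O(n)$ gates takes time $2^{\Omega(n/\log^2 n)}$. The hardness holds on average, for improper learners, and with query access to a unitary that prepares the state. Relative to the same oracle, unclonable and unpredictable states exist but pseudorandom states do not. The main tool is a structure theorem: a pure state computed from a random basis of a small subspace can be recognized by a test that knows only the subspace.

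## 1 Introduction

Given copies of an unknown quantum state, one can try to *learn* it by writing down a circuit that prepares it. One can also settle for *distinguishing* it from a Haar random state. The first task solves the second, since the hypothesis can be compared with a fresh copy. Chia, Liang and Song [CLS24], following [AGG+21], derived state synthesis lower bounds from non-trivial learners, and noted that their argument uses only the distinguisher. The first of their open questions concerns the gap between the two tasks.

For a restricted class a gap is easy to arrange: attach a qubit in the state $|0\rangle$ to any family that is hard to learn. The question has real content for a class closed under efficient computation, such as all polynomial-size circuits.

For Boolean functions the answer is known. A test that tells truth tables of small circuits from random strings yields a learner with membership queries [CIKK16]. In cryptography, similarly, one-way or unpredictable functions yield pseudorandom ones [HILL99, NR98]. All of these reductions relativize. An analogue for states would turn distinguishers into tomography algorithms, and would let us base pseudorandom states [JLS18] on the hardness of tomography.

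We show that there is no relativizing analogue.

**Theorem 1.1** (Informal statement of Corollary 7.1). *There is a unitary oracle relative to which both of the following hold.*

- *One algorithm distinguishes every $n$-qubit pure state of circuit size $s\le 2^{n-O(1)}$ from Haar random, using $O(s)$ copies and $\mathrm{poly}(s)$ time.*
- *Some uniform family of $n$-qubit pure states with $O(n)$ gates cannot be learned to non-negligible fidelity in time $2^{o(n/\log^2 n)}$, even with query access to a preparation unitary.*

The circuits being distinguished have the same oracle as the distinguisher. They may be non-uniform, may discard ancillas, and may query the inverse, conjugate, transpose and controlled versions of the oracle. The learner may output any circuit it has time to write down.

The distinguisher also gives a quantum-testable natural property of states, in the spirit of Li and Parham [LP26]. So natural proofs for state preparation do not yield efficient tomography in a black-box way.

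The hard family has stronger security properties as well.

**Theorem 1.2** (Informal statement of Corollary 7.2). *Relative to the same oracle, there are efficiently preparable pure states that cannot be cloned from polynomially many copies, and there are unpredictable state generators. There are no pseudorandom states with $\kappa$-bit keys and at least $\log\kappa+O(1)$ qubits.*

Morimae, Yamada and Yamakawa [MYY24] introduced unpredictable state generators and left open whether they are equivalent to pseudorandom function-like states. Theorem 1.2 rules out a relativizing construction even of plain pseudorandom states from them.

### 1.1 Proof Techniques

#### 1.1.1 The Boolean Case

The reduction of [CIKK16] takes a function that is hard to learn and XORs several of its values to remove any bias. It then feeds the result to the Nisan–Wigderson generator [NW94]. If a distinguisher breaks the generator, the function was learnable after all.

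The first step throws most of its input away. A procedure that must output a *pure* state cannot discard anything entangled with its output. We exhibit a bias that no such procedure can remove, and which is useless to a learner.

#### 1.1.2 High-Level Proof for Theorem 1.1

**Hiding a basis.** Let $V$ be a Gaussian $N\times w$ matrix with $w\ll N$. The hard states are, after orthonormalization, columns of $V$, and one part of the oracle prepares them. The other part is a test that is *invariant*, meaning unchanged when $V$ is replaced by $V\eta$ for $\eta\in U(w)$. Such a test may know the span of the columns but knows nothing about the basis. Hardness of learning then follows from a hybrid argument. The work is in finding an invariant test for an arbitrary pure state $\rho(V)$, of dimension $K$, that a circuit computes from $V$.

**A test that knows the basis.** We simulate the circuit from a reference state that contains about $N^\tau$ copies of each column. Given a reference that is $N^\theta$ times larger, we perform a SWAP test against $\rho(V)$, spread coherently over the whole reference. The resulting observable is close to $1$ on $\rho(V)$. Its second moment on the maximally mixed state is $O(K^{-\theta/4})$ (Lemma 3.1).

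**Forgetting the basis.** We prove a level-$k$ inequality showing that $\rho(V)$ is close to a polynomial in $V$ of degree $O(\log K/\log N)$ (Lemma 3.2). This degree is governed by the length of the *output*, however much garbage the circuit creates. It follows that the states $\rho(V\eta)$ lie near a subspace of dimension about $K^{O(\log w/\log N)}$. Making the test work for all $\eta$ at once costs only this dimension. We can afford it when $N^\theta$ is a large power of $w$ (Theorem 3.4).

**Circuits that call the distinguisher.** The new test can itself be run from a reference state. Circuits that call it therefore fall under the same analysis, with a slightly larger $\tau$. We build the tests in levels and choose the increments so that $\tau$ stays below $1/8$. This is the source of the $\log^2 n$ in Theorem 1.1.

### 1.2 Related Work

Chen, Coladangelo and Sattath [CCS24] separated single-copy pseudorandom states from ordinary ones. The works [BCN25, BMM+25] separated commitments from one-way state generators. Their attacks compare the input with reference copies of the oracle's states, using the quantum OR test [HLM17]. This identifies the input, whereas our test must avoid doing so.

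The closest separation we know is by Hhan, Oh and Sohn [HOS26]. It has one-way functions but no pseudorandom states of superlogarithmic length. It relies on a random oracle that can only be queried classically, while our oracle is unitary. Hiroka and Hsieh [HH24] relate one-wayness to the hardness of *proper* learning, and observe that pseudorandom states make improper learning hard. Theorem 1.1 shows that the converse of this observation fails relative to an oracle.

Hhan [Hha26], following [BHMV25], separated pseudorandom unitaries from pseudorandom states by differentiating a circuit's output with respect to the oracle's states. Lemma 3.2 shares this viewpoint, but bounds derivatives of all orders.

Several other ingredients are borrowed. We simulate gates from reference states by the method of [LMR14]. We combine many tests by thresholding their sum, as in [HLM17]. Section 6 follows Kretschmer's use [Kre21] of the hybrid argument [BBBV97] and concentration of measure. A general conversion of measurement oracles into unitary oracles appears in [CCL+26].

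### 1.3 Discussion and Open Questions

**Learners with exponential time.** Our hard family has $2^{\Theta(n/\log^2 n)}$ members, so exhaustive search learns it in time $2^{o(n)}$. The learners in [CLS24] may use time $2^{n^c}$, provided they use at most $2^{n^{0.99}}$ copies. We do not rule out such learners. Doing so seems to require keys much longer than the states.

**Classical oracles.** Our oracle is quantum. A separation relative to a classical oracle remains open.

**Unitaries.** Our argument shows that each use of an oracle state takes up room in the output. Unitaries can be multiplied without enlarging the register. It therefore remains possible that distinguishing unitaries from Haar random implies some form of average-case process tomography.

## 2 Preliminaries

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$ for the operator, Frobenius and trace norms. Logarithms are base $2$. For a Hermitian operator $A$, the notation $\mathbf 1[A\ge\gamma]$ denotes a spectral projector. Throughout, $\varepsilon=10^{-4}$ and $\delta=10^{-5}$.

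### 2.1 Quantum Circuits

A *unitary oracle* is a sequence of unitaries. An oracle circuit uses the gates $H$, CNOT and $T$, the oracle unitaries, and their inverse, conjugate, transpose and controlled versions. It may use ancillas and trace qubits out. The output of a circuit $C$ with no input is written $\rho_C$.

The *size* of a circuit is the length of its binary description, which lists its qubits, its gates, and the qubits of each gate. Thus there are fewer than $2^{s+1}$ circuits of size at most $s$, and each has at most $s$ gates and at most $s$ qubits.

### 2.2 Probabilistic Tools

**Fact 2.1** ([Led01], [Mec19, Theorem 5.17], [OD14]).

1. If $f$ is an $L$-Lipschitz function of a standard Gaussian vector, then $\Pr[|f-\mathbf E f|>u]\le 2e^{-u^2/2L^2}$.
2. There is a constant $c>0$ such that, for $0\le M\le I$ and Haar random $\phi\in\mathbb C^K$, we have $\Pr[\langle\phi|M|\phi\rangle>\operatorname{tr}M/K+0.15]\le 2e^{-cK}$.
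3. If $f$ is $L$-Lipschitz on $U(w)$ in Frobenius norm, then $\Pr[f\ge \mathbf Ef+u]\le e^{-(w-2)u^2/24L^2}$ under the Haar measure.
4. A real polynomial $f$ of degree at most $D$ in standard Gaussians satisfies $\|f\|_{L^p}\le(p-1)^{D/2}\|f\|_{L^2}$ for $p\ge2$.

### 2.3 Reference States

Let $\mathfrak F=\bigoplus_{a\ge0}\mathrm{Sym}^a(\mathbb C^d)$, with its orthonormal basis $|\alpha\rangle$ for $\alpha\in\mathbb N^d$. For $x\in\mathbb R^d$, the *coherent state* is
$$e(x)=e^{-|x|^2/2}\bigoplus_a \frac{x^{\otimes a}}{\sqrt{a!}}=e^{-|x|^2/2}\sum_\alpha\frac{x^\alpha}{\sqrt{\alpha!}}|\alpha\rangle .$$
These vectors span a dense subspace, and $\langle e(x),e(y)\rangle=e^{-|x-y|^2/2}$. Comparing inner products shows that the following maps are well defined:

- a unitary $\mathsf T_x:e(y)\mapsto e(x+y)$;
- a unitary $\Gamma_g:e(y)\mapsto e(gy)$, for each orthogonal matrix $g$;
- an isometry $\mathsf B_\mu:e(y)\mapsto e(\sqrt\mu\, y)\otimes e(\sqrt{1-\mu}\,y)$, for each diagonal $0\le\mu\le I$.

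Checking on coherent states gives
$$\mathsf B_\mu\mathsf T_x=(\mathsf T_{\sqrt\mu x}\otimes \mathsf T_{\sqrt{1-\mu}x})\mathsf B_\mu,\qquad (I\otimes\langle0|)\mathsf B_\mu|\alpha\rangle=\mu^{\alpha/2}|\alpha\rangle. \tag{1}$$
The space $\mathfrak F$ is only a tool for defining and analyzing the oracle. Every oracle gate acts on finitely many qubits.

Fix a finite set of *blocks* $b$, and let $V=(V_b)$ with $V_b\in\mathbb C^{N_b\times w_b}$. We regard $V_b$ as a vector of $d_b=2N_bw_b$ real coordinates, and take $d=\sum_b d_b$. When $V$ is random, these coordinates are independent centered Gaussians of variance $1/(2N_b)$.

The group $\prod_bU(w_b)$ acts by $V\eta=(V_b\eta_b)$. This action is orthogonal and preserves the distribution of $V$. We write $\Gamma_\eta$ for the corresponding unitary on $\mathfrak F$. A function $F$ is *invariant* if $F(V\eta)=F(V)$ for all $V$ and $\eta$.

**Definition 2.2.** The *reference of exponent $\tau$* is $|V;\tau\rangle=e\big((N_b^{\tau/2}V_b)_b\big)$.

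- A matrix-valued function $H$ is *$\tau$-programmable* if $H(V)=\langle V;\tau|X|V;\tau\rangle$ for a fixed Hermitian $X$ on $\mathbb C^K\otimes\mathfrak F$ with $\|X\|\le1$. The bracket is taken on $\mathfrak F$ only.
- A state-valued function $\rho$ is *$\tau$-preparable* if $\rho(V)=\Lambda(|V;\tau\rangle\langle V;\tau|)$ for a fixed channel $\Lambda$.

By repeated use of $\mathsf B_\mu$, one reference of exponent $\tau+\theta$ can be split into $r$ references of exponent $\tau$, for any $r\le\min_bN_b^\theta$. Both properties in Definition 2.2 survive raising $\tau$, adding unused blocks, and fixing the values of some blocks. If $H$ is $\tau$-programmable, so are $-H$, $|1\rangle\langle1|\otimes H$ and the complex conjugate $\overline H$. The last holds because references are real vectors.

**Lemma 2.3** (after [LMR14]). *Let $H$ be $\tau$-programmable. A fixed channel, given $r$ copies of $|V;\tau\rangle$, implements $e^{i\pi H(V)}$ to trace distance $20/r$ on every input, including entangled ones.*

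*Proof.* Let $u=\pi/r$. Attach a fresh reference, apply $e^{iuX}$, and discard the reference. By Taylor's theorem, this sends a state $\sigma$ to $\sigma+iu[H(V),\sigma]$, up to $2u^2$ in trace norm. The same is true of conjugation by $e^{iuH(V)}$. After $r$ steps the trace distance is at most $2ru^2\le 20/r$. ∎

## 3 Invariant Tests for Pure States

Throughout this section, $0\le\tau\le1/8$ and $0<\theta\le1$, and the blocks satisfy
$$w_b^{300}\le N_b^\theta\ \text{ for all } b,\qquad \sum_b 1/w_b\le\varepsilon^2/12. \tag{2}$$
A *degree* is a vector $J=(J_b)$ of non-negative integers. We write $N^J=\prod_bN_b^{J_b}$, $J!=\prod_bJ_b!$ and $|J|=\sum_bJ_b$, and similarly $d^J$ and $w^J$. The degree $\deg\alpha$ of a multi-index lists its total in each block.

Fix a $\tau$-preparable $\rho$ on $\mathbb C^K$, where $K\ge2$, with channel $\Lambda$. Put $X=(\mathrm{id}\otimes\Lambda^\dagger)(\mathrm{SWAP})$. This is Hermitian with $\|X\|\le1$, since $\Lambda^\dagger$ is unital and completely positive. For $u,v\in\mathfrak F$,
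$$\langle u|X|v\rangle=\Lambda(|v\rangle\langle u|). \tag{3}$$
In particular, $\rho(V)=\langle V;\tau|X|V;\tau\rangle$. Let $\iota_V=I\otimes|V;\tau+\theta\rangle$, an isometry from $\mathbb C^K$ to $\mathbb C^K\otimes\mathfrak F$.

### 3.1 A Test That Knows the Basis

**Lemma 3.1.** *There is a Hermitian $Y$ with $\|Y\|\le1$ such that, for every $V$,*
$$\iota_V^\dagger Y\iota_V=\rho(V),\qquad \operatorname{tr}(\iota_V^\dagger Y^2\iota_V)\le3K^{1-\theta/4}.$$

*Proof.* Let $\mu$ equal $N_b^{-\theta}$ on block $b$, and set $Y=\mathsf B_\mu^\dagger(X\otimes I)\mathsf B_\mu$. The first factor of $\mathsf B_\mu|V;\tau+\theta\rangle$ is $|V;\tau\rangle$, which gives the first claim.

Write $|V;\tau\rangle=e(x)$ and $|V;\tau+\theta\rangle=e(x')$. Define the $K\times K$ matrices $X_\alpha=\langle\alpha|\mathsf T_x^\dagger X\mathsf T_x|0\rangle$. By (1), $\langle\alpha|\mathsf T_{x'}^\dagger Y\mathsf T_{x'}|0\rangle=\mu^{\alpha/2}X_\alpha$. Hence
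$$\operatorname{tr}(\iota_V^\dagger Y^2\iota_V)=\sum_\alpha (N^{\deg\alpha})^{-\theta}\|X_\alpha\|_F^2 .$$

We have $\sum_\alpha\|X_\alpha\|_F^2\le K$, because $\|X\|\le1$. So the terms with $N^{\deg\alpha}>K^{1/4}$ contribute at most $K^{1-\theta/4}$.

By (3), each term also satisfies $\|X_\alpha\|_F\le\|X_\alpha\|_1\le1$. Moreover,
$$\sum_\alpha(N^{\deg\alpha})^{-2}=\prod_b(1-N_b^{-2})^{-d_b}\le \exp\Big(4\sum_bw_b/N_b\Big)\le2 .$$
So there are at most $2\sqrt K$ terms with $N^{\deg\alpha}\le K^{1/4}$, and they contribute at most $2\sqrt K\le 2K^{1-\theta/4}$. ∎

### 3.2 Short Outputs Have Low Degree

Rescale $V$ to a standard Gaussian vector $g$, and expand $\rho=\sum_\alpha\hat\rho_\alpha h_\alpha(g)$ in orthonormal Hermite polynomials.

**Lemma 3.2.** *For every degree $J$, $\ \sum_{\deg\alpha=J}\|\hat\rho_\alpha\|_F^2\le K\,(N^J)^{-1/4}$.*

*Proof.* We have $|V;\tau\rangle=e(sg)$, where $s$ is diagonal and $s^2=N_b^{\tau-1}/2$ on block $b$. Let $X'=\mathbf E_g\,\mathsf T_{sg}^\dagger X\mathsf T_{sg}$, so that $\|X'\|\le1$. Define
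$$F(y)=\langle e(y)|X'|e(y)\rangle=\sum_\alpha F_\alpha\, y^\alpha/\sqrt{\alpha!}.$$
The generating function of the Hermite polynomials gives
$$F(sz)=\mathbf E_g\,\rho(g+z)=\sum_\alpha\hat\rho_\alpha z^\alpha/\sqrt{\alpha!}.$$
Therefore $\hat\rho_\alpha=s^\alpha F_\alpha$.

Give a polynomial $\sum_\alpha G_\alpha y^\alpha/\sqrt{\alpha!}$ the squared norm $\sum_\alpha\|G_\alpha\|_F^2$. Write $y^{\otimes J}=\bigotimes_by_b^{\otimes J_b}$. Contracting a matrix-valued tensor $A$ with $y^{\otimes J}$ gives a polynomial of squared norm at most $J!\,\|A\|_F^2$. Indeed, equality holds when $A$ is symmetric within each block, and symmetrizing does not increase $\|A\|_F$.

Let $X'_{a,a'}$ be the part of $X'$ that maps degree $a'$ of $\mathfrak F$ to degree $a$. Its norm is at most $1$ and its rank is at most $K\min(d^a,d^{a'})$. Hence $\|X'_{a,a'}\|_F^2\le Kd^{(a+a')/2}$.

Expanding the factor $e^{-|y|^2}$ in $F$, the part of $F$ of degree $J$ is
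$$\sum_{a+a'+2c=J}\frac{(-1)^{|c|}\prod_b|y_b|^{2c_b}}{c!}\cdot\frac{\langle y^{\otimes a}|X'_{a,a'}|y^{\otimes a'}\rangle}{\sqrt{a!\,a'!}} .$$
The tensor representing $|y_b|^2$ has squared Frobenius norm $d_b$. So each summand has squared norm at most
$$\frac{J!}{a!\,a'!\,c!\,c!}\,Kd^{(a+a')/2}d^c\le4^{|J|}Kd^{J/2}.$$
The number of summands is $\prod_b\lfloor(J_b+2)^2/4\rfloor\le2^{|J|}$. By the triangle inequality, $\sum_{\deg\alpha=J}\|F_\alpha\|_F^2\le16^{|J|}Kd^{J/2}$. Therefore
$$\sum_{\deg\alpha=J}\|\hat\rho_\alpha\|_F^2\le K\prod_b\Big(8\sqrt{2w_b}\,N_b^{\tau-1/2}\Big)^{J_b}.$$
Finally, $\tau\le1/8$, and $8\sqrt{2w_b}\le N_b^{1/8}$ by (2). ∎

Set $R=(2K/\varepsilon)^8$ and $r=2R^{\theta/100}$. Let $\rho^{\le}$ be the part of the Hermite expansion with $N^{\deg\alpha}\le R$, and let $\mathrm{err}(V)=\|\rho(V)-\rho^\le(V)\|_F$.

**Lemma 3.3.** *We have $\mathbf E\,\mathrm{err}(V)^2\le\varepsilon$. For every $V$, there is a projector $\Pi_V$ of rank at most $r/\varepsilon$ such that, for all $\eta$,*
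$$\|(I-\Pi_V)\rho(V\eta)\|\le\sqrt\varepsilon+\mathrm{err}(V\eta).$$

*Proof.* By Lemma 3.2 and (2),
$$\mathbf E\,\mathrm{err}^2\le KR^{-1/8}\sum_J(N^J)^{-1/8}=KR^{-1/8}\prod_b(1-N_b^{-1/8})^{-1}\le2KR^{-1/8}=\varepsilon .$$

Now fix $V$. The matrix $\rho^\le(V\eta)$ is a polynomial in the real coordinates of $\eta$, of which block $b$ has $2w_b^2$. Its monomials have degrees $J$ with $N^J\le R$. Since $w_b^3\le N_b^{\theta/100}$, the number of such monomials is at most
$$\sum_{N^J\le R}(2w^2)^J\le R^{\theta/100}\sum_J(2/w)^J\le r .$$
So all the matrices $\rho^\le(V\eta)$ lie in one space $L$ of dimension at most $r$.

Let $(A_j)$ be a Frobenius-orthonormal basis of $L$. Set $G=\sum_jA_jA_j^\dagger$ and $\Pi_V=\mathbf 1[G\ge\varepsilon]$. The rank of $\Pi_V$ is at most $\operatorname{tr}G/\varepsilon\le r/\varepsilon$.

Let $A$ be the orthogonal projection of $\rho(V\eta)$ onto $L$. Then $\|A\|_F\le1$, so Cauchy–Schwarz gives $AA^\dagger\le G$. Hence $\|(I-\Pi_V)A\|\le\sqrt\varepsilon$. The claim follows because $\|\rho(V\eta)-A\|\le\mathrm{err}(V\eta)$. ∎

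### 3.3 Forgetting the Basis

**Theorem 3.4.** *Suppose that $\mathbf E\operatorname{tr}\rho(V)^2\ge1-\varepsilon$. Then there is a projector $M$ on $\mathbb C^K\otimes\mathfrak F$, commuting with every $I\otimes\Gamma_\eta$, such that $M(V)=\iota_V^\dagger M\iota_V$ satisfies*
$$\operatorname{tr}M(V)\le K/2\ \text{ for every }V,\qquad \mathbf E\operatorname{tr}[M(V)\rho(V)]\ge0.95 .$$

*Proof.* First suppose that $R<N_b$ for every $b$. Then $\rho^\le$ is the constant $\bar\rho=\mathbf E\rho$, and Lemma 3.3 gives $\operatorname{tr}\bar\rho^2\ge1-2\varepsilon$. So $\bar\rho$ has an eigenvalue of at least $1-2\varepsilon$. The projector $M=\mathbf 1[\bar\rho>1/2]\otimes I$ then works, with $\operatorname{tr}M(V)=1$.

Now suppose that $R\ge N_b$ for some $b$. Let $Y$ be given by Lemma 3.1, and put $Y_\eta=\Gamma_\eta^\dagger Y\Gamma_\eta$. Then $\iota_V^\dagger Y_\eta\iota_V=\rho(V\eta)$. For Haar random $\eta$, define
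$$Z=\mathbf E_\eta Y_\eta^2,\qquad\gamma=\varepsilon^2/r,\qquad M=\mathbf 1[Z\ge\gamma],\qquad Q=I-M .$$
The operator $Z$ commutes with every $\Gamma_\eta$, and hence so does $M$.

*The trace bound.* We have $2K/\varepsilon\ge N_b^{1/8}\ge w_b\ge12/\varepsilon^2$. So $K\ge2/\varepsilon$, and therefore $R\le K^{16}$. Since $M\le Z/\gamma$, Lemma 3.1 gives
$$\frac{\operatorname{tr}M(V)}K\le\frac{3K^{-\theta/4}}{\gamma}\le\frac6{\varepsilon^2}R^{\theta/100-\theta/64}\le\frac6{\varepsilon^2}N_b^{-\theta/300}\le\frac{6}{\varepsilon^2w_b}\le\frac12 .$$

*The acceptance probability.* Fix $V$ and $\eta$. Let $\phi$ be a top unit eigenvector of $\rho(V\eta)$, with eigenvalue $p\ge\operatorname{tr}\rho(V\eta)^2$. Put $u=\iota_V\phi$. Since $\langle u,Y_\eta u\rangle=p$, we have $\|u-Y_\eta u\|\le\sqrt{2(1-p)}$. Thus
$$\begin{aligned}\langle u,Qu\rangle&\le\|Y_\eta Qu\|+\sqrt{2(1-p)}\\&\le\|Y_\eta Q\iota_V\Pi_V\|_F+\|(I-\Pi_V)\phi\|+\sqrt{2(1-p)} .\end{aligned}$$
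By Lemma 3.3, $\|(I-\Pi_V)\phi\|\le\sqrt\varepsilon+\mathrm{err}(V\eta)+(1-p)$. The other eigenvectors of $\rho(V\eta)$ have total weight $1-p$. Hence
$$1-\operatorname{tr}[M(V)\rho(V\eta)]\le\|Y_\eta Q\iota_V\Pi_V\|_F+\sqrt\varepsilon+\mathrm{err}(V\eta)+2(1-p)+\sqrt{2(1-p)} .$$

Because $\Pi_V$ does not depend on $\eta$,
$$\mathbf E_\eta\|Y_\eta Q\iota_V\Pi_V\|_F^2=\operatorname{tr}(\Pi_V\iota_V^\dagger QZQ\iota_V\Pi_V)\le\gamma r/\varepsilon=\varepsilon .$$
Average the previous inequality over $\eta$ and then over $V$. Recall that $V\eta$ is distributed as $V$, and that $M(V\eta)=M(V)$. We obtain
$$1-\mathbf E\operatorname{tr}[M(V)\rho(V)]\le(3+\sqrt2)\sqrt\varepsilon+2\varepsilon\le0.05 .\qquad ∎$$

## 4 The Oracle

Let $c_0$ be a sufficiently large absolute integer constant, fixed in Section 5. There is one block for each integer $\lambda\ge\lambda_0$, with
$$w_\lambda=2\cdot4^\lambda,\qquad n_\lambda=10^5\lambda\lceil\log\lambda\rceil^2,\qquad N_\lambda=2^{n_\lambda}.$$
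The constant $\lambda_0$ is large enough that $\sum_\lambda1/w_\lambda\le\varepsilon^2/12$ and $w_{\lambda_0}\ge2c_0$. The matrices $V_\lambda$ are independent Gaussians as in Section 2.3. The oracle consists of preparation gates $P_\lambda$ and test gates $D_i$.

### 4.1 Preparation Gates

Let $\Psi_\lambda=V_\lambda(V_\lambda^\dagger V_\lambda)^{-1/2}$, which is almost surely a well-defined isometry. Call the first half of its columns $\psi_{k,x}$, for $k,x\in\{0,1\}^\lambda$. Call the second half the *spare* columns $\psi'_{k,x}$.

Add one qubit to obtain a basis vector $|\bot\rangle$ orthogonal to $\mathbb C^{N_\lambda}$. For $v\in\mathbb C^{N_\lambda}$, define
$$U_v=\exp\Big(\frac\pi2\big(|v\rangle\langle\bot|-|\bot\rangle\langle v|\big)\Big),\qquad P_\lambda=\sum_{k,x}|k,x\rangle\langle k,x|\otimes U_{\psi_{k,x}} .$$
We have $\|U_v-U_{v'}\|\le\frac\pi2\|v-v'\|$. For a unit vector $v$,
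$$U_v=I-|\bot\rangle\langle\bot|-|v\rangle\langle v|+|v\rangle\langle\bot|-|\bot\rangle\langle v|. \tag{4}$$
So $\psi_{k,x}$ is prepared exactly by one oracle gate and $O(n_\lambda)$ other gates.

Call block $\lambda$ *regular* if $\|V_\lambda^\dagger V_\lambda-I\|\le N_\lambda^{-1/4}$. We have $\mathbf E\|V_\lambda^\dagger V_\lambda-I\|_F^2=w_\lambda^2/N_\lambda$. By Markov's inequality and Borel–Cantelli, almost surely all but finitely many blocks are regular.

**Lemma 4.1.** *There is a $\frac1{20}$-programmable $H(V_\lambda)$ such that $\|P_\lambda-e^{i\pi H(V_\lambda)}\|\le2\pi N_\lambda^{-1/20}$ whenever block $\lambda$ is regular.*

*Proof.* Drop the subscript $\lambda$. The reference is a tensor product over the columns $v$ of $V$. The factor for $v$ is $e(y)$, where $y=N^{1/40}(\mathrm{Re}\,v,\mathrm{Im}\,v)\in\mathbb R^{2N}$.

On this factor, let $A$ be the contraction that kills degree $0$ and includes $\mathrm{Sym}^a$ into $\mathbb C^{2N}\otimes\mathrm{Sym}^{a-1}$. Then
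$$(I\otimes\langle e(y)|)\,A\,e(y)=y\cdot\mathbf E(1+\xi)^{-1/2},\qquad\xi\sim\mathrm{Poisson}(|y|^2).$$
This vector has length at most $1$. By Jensen's inequality its length is at least $1-|y|^{-2}$. Apply the map $(u,u')\mapsto u+iu'$ from $\mathbb C^{2N}$ to $\mathbb C^N$, which has norm $\sqrt2$. The result is a positive multiple $\tilde v$ of $v$, of the same length.

Therefore $\frac i2(|\bot\rangle\langle\tilde v|-|\tilde v\rangle\langle\bot|)$ is $\frac1{20}$-programmable, by an off-diagonal operator of norm at most $1/\sqrt2$. Let $H$ be the direct sum of these matrices over $(k,x)$. Then $e^{i\pi H}$ applies $U_{\tilde v}$ where $P$ applies $U_\psi$, for the corresponding column $\psi$ of $\Psi$.

Regularity gives $\|\Psi-V\|\le N^{-1/4}$, $\big|\|v\|-1\big|\le N^{-1/4}$ and $|y|^2\ge N^{1/20}/2$. Hence $\|\tilde v-\psi\|\le4N^{-1/20}$. ∎

### 4.2 Test Gates

A *label* $z$ consists of an integer $\ell\ge1$ in unary and a Boolean circuit that maps $\kappa$-bit keys to padded strings. Let $\mathcal C_z$ be the set of its outputs that describe oracle circuits with no input and $\ell$ output qubits. Then $|\mathcal C_z|\le2^\kappa$ and $\kappa,\ell\le|z|$. Every circuit in $\mathcal C_z$ has size at most $|z|$.

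For each *level* $i\ge1$, set
$$S_i=2^{2^i},\qquad\theta_i=\frac1{100i^2},\qquad\tau_0=\frac1{20},\qquad\tau_i=\tau_{i-1}+3\theta_i .$$
Note that $\tau_i<1/8$ for all $i$.

At level $i$, block $\lambda$ is *exposed* if $\lambda<2^i$, and *hidden* if $2^i\le\lambda\le S_i$. A hidden block has $\theta_in_\lambda\ge1000\lambda$ and $w_\lambda\ge S_i^2$. In particular, the hidden blocks satisfy (2) with $\theta=\theta_i$.

We construct the gates $D_i$ by induction, maintaining the following property.

> **(★)** The gate $D_i$ acts on more than $S_i$ qubits and depends only on the blocks $\lambda\le S_i$. For every value of the exposed blocks, it equals $e^{i\pi H}$ for a $\tau_i$-programmable, invariant function $H$ of the hidden blocks.

Assume (★) below level $i$. Fix the exposed blocks, and write $V$ for the hidden ones.

**Lemma 4.2.** *For each circuit $C$ of size at most $S_i$, there is a $(\tau_{i-1}+\theta_i)$-preparable $\tilde\rho_C(V)$ that is within trace distance $2\delta$ of $\rho_C$ whenever all hidden blocks are regular.*

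*Proof.* The circuit is too small to contain $D_j$ for $j\ge i$, or $P_\lambda$ for $\lambda>S_i$. Gates $P_\lambda$ for exposed $\lambda$ are constants.

Replace each hidden $P_\lambda$ using Lemma 4.1. When the hidden blocks are regular, this costs at most $2\pi S_i\max_\lambda N_\lambda^{-1/20}\le\delta$ in total.

By (★), every non-constant gate now has the form $e^{i\pi H}$ with $H$ being $\tau_{i-1}$-programmable. This includes the inverse, conjugate, transpose and controlled gates. Apply Lemma 2.3 to each, with $20S_i/\delta$ references per gate. This costs a further $\delta$. The total number of references is at most $20S_i^2/\delta\le w_\lambda^2\le N_\lambda^{\theta_i}$ for every hidden $\lambda$. So they can all be split from one reference of exponent $\tau_{i-1}+\theta_i$. ∎

Call $C$ *nearly pure* if $\mathbf E_V\operatorname{tr}\tilde\rho_C(V)^2\ge1-\varepsilon$. This condition depends only on the exposed blocks. For such a circuit, let $M_C$ be the projector from Theorem 3.4. It uses a reference of exponent $\tau_{i-1}+2\theta_i$.

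Let $z$ be a label with $|z|<S_i$, and put $m=c_0(\kappa+1)$. For each nearly pure $C\in\mathcal C_z$, consider measuring $M_C$ on each factor of $(\mathbb C^{2^\ell}\otimes\mathfrak F)^{\otimes m}$. Let $A_C$ project onto the event that at least $3m/4$ of these measurements accept. Define
$$A_z=\mathbf 1\Big[\sum_CA_C\ge\tfrac1{100}\Big],\qquad E_z(V)=\langle V;\tau_{i-1}+2\theta_i|^{\otimes m}A_z|V;\tau_{i-1}+2\theta_i\rangle^{\otimes m},$$
where the sum is over the nearly pure circuits in $\mathcal C_z$.

The gate $D_i$ acts on a padded label of $S_i$ qubits, a data register of $2c_0S_i^2$ qubits, and an answer qubit. It is
$$D_i=e^{i\pi H},\qquad H=\frac12\sum_z|z\rangle\langle z|\otimes E_z(V)\otimes\sigma_x .$$
Here $E_z$ acts on the first $m\ell$ data qubits, and $E_z=0$ for invalid labels.

We have $m\le 2c_0S_i\le N_\lambda^{\theta_i}$ for every hidden $\lambda$, so $H$ is $\tau_i$-programmable. Each $A_z$ commutes with $\Gamma_\eta^{\otimes m}$, so $H$ is invariant. This proves (★).

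The construction uses only products, averages and spectral projectors. Hence $D_i$ is a measurable function of all the blocks jointly.

## 5 Distinguishing from Haar Random

**Theorem 5.1.** *There is a uniform polynomial-time algorithm with one oracle query for which the following holds almost surely, for all sufficiently long labels $z$ with $2^\ell\ge c_0(\kappa+1)$. Given $z$ and $c_0(\kappa+1)$ copies of a state, the algorithm*

- *accepts with probability at least $0.9$ on every pure state within trace distance $\delta$ of some $\rho_C$ with $C\in\mathcal C_z$;*
- *accepts with probability at most $0.1$ on a Haar random state.*

*Proof.* Take the least $i$ with $S_i>|z|$, so that $S_i\le|z|^2$. Apply $D_i$ to the label, the $m$ copies and an answer qubit $|0\rangle$. Accept if the answer qubit is measured to be $1$.

The accepting operator is $\sin^2(\pi E_z/2)$. Since $0\le E_z\le I$, it is at most $2.5E_z$. Likewise, the rejecting operator is at most $2.5(I-E_z)$.

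*Haar random inputs.* We always have $\operatorname{tr}M_C(V)\le2^\ell/2$. By Fact 2.1(2) and Hoeffding's inequality, each $A_C$ accepts with probability at most $2e^{-c2^\ell}+e^{-m/50}$. Since $A_z\le100\sum_CA_C$, the algorithm accepts with probability at most
$$250\cdot2^\kappa\big(2e^{-c2^\ell}+e^{-m/50}\big).$$
This is at most $0.1$ when $c_0$ is large enough.

*Concentration.* We have $\big\||e(x)\rangle\langle e(x)|-|e(y)\rangle\langle e(y)|\big\|_1\le2|x-y|$, and all exponents are below $1/8$. Consider the two functions
$$\operatorname{tr}\tilde\rho_C(V)^2\qquad\text{and}\qquad\operatorname{tr}[M_C(V)\tilde\rho_C(V)],$$
the second being defined for nearly pure $C$. In the standardized hidden coordinates, both have Lipschitz constant at most $4\max_\lambda N_\lambda^{-7/16}\le1/S_i$.

By Fact 2.1(1), conditioned on the exposed blocks, each is within $\delta$ of its mean except with probability $2e^{-\delta^2S_i^2/2}$. Take a union bound over the fewer than $2^{S_i+1}$ circuits, and apply Borel–Cantelli. Almost surely, for all large $i$, all these functions are within $\delta$ of their means and all hidden blocks are regular.

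*Inputs from the class.* Let $\psi$ be within $\delta$ of $\rho_C$. By Lemma 4.2, it is within $3\delta$ of $\tilde\rho_C(V)$. So $\operatorname{tr}\tilde\rho_C(V)^2\ge1-6\delta$, and the mean of this quantity is at least $1-7\delta\ge1-\varepsilon$. Thus $C$ is nearly pure, and
$$\langle\psi|M_C(V)|\psi\rangle\ge0.95-4\delta\ge0.85.$$

Let $u$ be the joint state of the $m$ copies and the $m$ references. Hoeffding's inequality gives $\|(I-A_C)u\|\le e^{-m/100}$. By the definition of $A_z$,
$$\|(I-A_z)A_C\|^2=\|(I-A_z)A_C(I-A_z)\|\le\tfrac1{100}.$$
Hence $\|(I-A_z)u\|\le0.1+e^{-m/100}\le0.2$. The algorithm rejects with probability at most $2.5\cdot0.2^2=0.1$. ∎

## 6 Hardness of Learning

Write $\psi_k=\psi_{k,0^\lambda}$. In each of the following games, the key $k\in\{0,1\}^\lambda$ is uniform and secret, and the adversary is an oracle circuit.

- **Learning.** The adversary may also use the gate $U_{\psi_k}$, with its inverse, conjugate, transpose and controlled versions. It outputs a classical description of an oracle circuit $C$ with $n_\lambda$ output qubits. It scores $\langle\psi_k|\rho_C|\psi_k\rangle$, or $0$ if the description is invalid.
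- **Cloning.** The adversary receives $\psi_k^{\otimes m}$, for an $m$ of its choice. It scores the fidelity of its output with $\psi_k^{\otimes(m+1)}$.
- **Prediction.** The adversary makes adaptive classical queries $x$, each answered with a copy of $\psi_{k,x}$. It outputs an unqueried $x^*$ and a state. It scores the fidelity of that state with $\psi_{k,x^*}$.

The *value* of an adversary is its expected score, for a fixed oracle.

**Lemma 6.1.** *Let $\psi$ be Haar random in $\mathbb C^h$, let $u$ be a unit vector, and let $q\ge1$ be an integer. Every real polynomial $f$ of degree at most $2q$ in the real coordinates of $\psi$ satisfies*
$$\mathbf E\big[f^2\,|\langle u,\psi\rangle|^2\big]\le\frac{e^4(q+1)}h\,\mathbf Ef^2 .$$

*Proof.* The cross terms between the even and odd parts of $f$ vanish on both sides, so we may treat the parts separately. On the unit sphere, each agrees with a homogeneous polynomial of degree at most $2q$.

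The length and direction of a Gaussian vector are independent. So for a homogeneous polynomial and $p\ge2$, the ratio $\|f\|_{L^p}/\|f\|_{L^2}$ on the sphere is at most its Gaussian value. Fact 2.1(4) with $p=2+2/q$ then gives $\|f\|_{L^p}^2\le e^4\|f\|_{L^2}^2$.

Also, $\mathbf E|\langle u,\psi\rangle|^{2j}=\binom{h+j-1}{j}^{-1}\le(j/h)^j$. Apply Hölder's inequality with exponents $1+1/q$ and $q+1$. ∎

**Theorem 6.2.** *Almost surely, for all large $\lambda$, every adversary of size at most $2^{\lambda/8}$ has value at most $2^{-\lambda/4}$ in each game.*

*Proof.* Let $q=\lfloor2^{\lambda/8}\rfloor$, and fix an adversary of size at most $q$. Any circuit it outputs also has size at most $q$. Condition on all the other blocks and on $V_\lambda V_\lambda^\dagger$. Then $\Psi_\lambda=\Psi_0\eta$, for a fixed isometry $\Psi_0$ and a Haar random $\eta\in U(w_\lambda)$.

If $D_i$ occurs in either circuit, then $S_i<2^\lambda$, so block $\lambda$ is not exposed at level $i$. By (★), our conditioning determines $D_i$. Thus only $P_\lambda$ and the challenge depend on $\eta$.

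*An ideal game.* In the ideal game the oracle is unchanged, but the challenge and the score use the spare columns $\psi'_{k,x}$.

For each $k$, exchanging $\psi_{k,x}$ with $\psi'_{k,x}$ for all $x$ preserves the distribution of $\Psi_\lambda$. So the real game has the same expected score as the ideal game with $P_\lambda$ altered on key $k$ only.

Given $P_\lambda$, the spare columns form a uniformly random orthonormal basis of a fixed space of dimension $h=4^\lambda$. So the distribution of the ideal experiment does not depend on $k$. Purify this experiment, including the run of the output circuit. It makes at most $2q$ calls to $P_\lambda$ or its variants. At each call, the component whose key register equals $k$ has expected squared norm at most $2^{-\lambda}$. By the hybrid argument [BBBV97], the real and ideal expected scores differ by at most $4q\,2^{-\lambda/2}$.

*Scores in the ideal game.* Condition also on $P_\lambda$, and write $\psi$ for the spare challenge state.

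In the learning game, each $\rho_C$ is now fixed. By (4), the probability of outputting $C$ is a sum of squares of real polynomials of degree at most $2q$ in $\psi$. Apply Lemma 6.1 to the eigenvectors of $\rho_C$, projected onto the spare space, and sum over $C$. The expected score is at most $e^4(q+1)/h$.

In the cloning game, the adversary is a fixed channel $\Phi$. We use Werner's argument [Wer98]. Let $\Sigma_m$ project onto the $m$-th symmetric power of the spare space. Since $|\psi\rangle\langle\psi|^{\otimes m}\le\Sigma_m$, the expected score is at most
$$\frac{\operatorname{tr}[\Phi(\Sigma_m)\Sigma_{m+1}]}{\operatorname{tr}\Sigma_{m+1}}\le\frac{\operatorname{tr}\Sigma_m}{\operatorname{tr}\Sigma_{m+1}}=\frac{m+1}{m+h}\le\frac{q+1}h .$$

In the prediction game, fix the list of queries and the final $x^*$. The unnormalized output for this transcript depends only on the queried columns. Given those columns, $\psi'_{k,x^*}$ is Haar random in a space of dimension at least $h-q$. Summing over transcripts, the expected score is at most $1/(h-q)$.

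In all three real games, then, the mean of the value over $\eta$ is at most $5q2^{-\lambda/2}\le\frac12\cdot2^{-\lambda/4}$, for large $\lambda$.

*All adversaries at once.* For fixed $k$, the expected score is the squared norm of a product of contractions applied to a unit vector. At most $3q$ of these contractions depend on $\eta$, and each is $2$-Lipschitz. So the value is $12q$-Lipschitz in $\eta$.

By Fact 2.1(3), the value exceeds $2^{-\lambda/4}$ with probability $\exp(-\Omega(2^{5\lambda/4}))$. Take a union bound over the $2^{O(q)}$ adversaries, and apply Borel–Cantelli. ∎

## 7 Distinguishing Without Learning

Fix an oracle for which the conclusions of Theorems 5.1 and 6.2 both hold.

**Corollary 7.1** (Formal statement of Theorem 1.1). *Relative to this oracle:*

1. *There is a uniform algorithm with the following guarantee, for all large $s$ and all $n\le s$ with $2^n\ge c_0(s+2)$. Using $O(s)$ copies and $\mathrm{poly}(s)$ time, it distinguishes from Haar random, with advantage $0.8$, every $n$-qubit pure state within trace distance $10^{-5}$ of the output of a circuit of size at most $s$.*
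2. *The states $\psi_k$ have $n=n_\lambda$ qubits, and are prepared exactly and uniformly from $k$ with $O(n)$ gates. For large $\lambda$, every learner of size at most $2^{\lambda/8}$ has expected fidelity at most $2^{-\lambda/4}$ on a random $\psi_k$. Here $\lambda=\Theta(n/\log^2n)$. This holds even if the learner is non-uniform and may query $U_{\psi_k}$.*

*Proof.* For the first item, take the label whose keys are the padded strings of length $s+1$ and whose Boolean circuit is the identity. Its class contains every circuit of size at most $s$ with $n$ output qubits, so Theorem 5.1 applies. The second item is the learning game of Theorem 6.2. It covers learners that receive copies, since $U_{\psi_k}$ prepares them. ∎

A *pseudorandom state generator* is an efficient keyed circuit with pure outputs, up to negligible error. For a random key, polynomially many copies of its output must be indistinguishable in polynomial time from copies of a Haar random state. An *unpredictable state generator* is an efficiently preparable family on which every polynomial-time adversary has negligible value in the prediction game.

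**Corollary 7.2** (Formal statement of Theorem 1.2). *Relative to this oracle, the family $(\psi_{k,x})$ is an unpredictable state generator. No polynomial-size adversary turns $m$ copies of a random $\psi_k$ into $m+1$ copies with non-negligible fidelity. However, there is no pseudorandom state generator with $\kappa$-bit keys and $\ell\ge\log(\kappa+1)+\log c_0$ output qubits.*

*Proof.* The first two claims follow from Theorem 6.2. Given a candidate pseudorandom state generator, take the label that hard-wires a key into its circuit. By Theorem 5.1, the distinguisher has advantage $0.8$ for all large security parameters. ∎

Some lower bound on $\ell$ is necessary. Generators whose output length is a small multiple of $\log\kappa$ exist unconditionally [BS20].

**Remark 7.3.** Given the amplitudes of an $n$-qubit state, a quantum algorithm can prepare copies in time $2^{O(n)}$ and estimate the acceptance probability of our distinguisher. This probability is at least $0.9$ on states with small circuits. By Markov's inequality, it is at most $1/2$ on at least a $0.8$ fraction of all states. This is the natural property mentioned in the introduction.
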